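# Sharp Limits of Convex Stochastic Low-rank Regularization with Low-rank Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank regularization (LRR) becomes cheap to differentiate when the regularizer is written as an average of random functions with low-rank gradients, as Li et al. (2025) do for the nuclear norm and the Schatten-$p$ norms. However, the sampled functions need not be convex, even when the regularizer is. In this paper we determine, up to universal constants, how much accuracy must be given up to keep them convex. Suppose that every sample is a convex function of an $n\times n$ matrix with gradients of rank at most $q$. If the mean is orthogonally invariant, we prove that its sublevel sets are determined, up to constant dilation, by the top $q$ singular values and the Frobenius norm of the rest. This gives the optimal distortion of such estimators for every orthogonally invariant norm. For the Schatten-$p$ norm it is of order $(n/q)^{1/p-1/2}$ when $1\le p\le2$, and $(n/q)^{1/p-2/p^2}$ when $p\ge2$. Furthermore, a finite invariant mean needs order $n^2\min\{1,r/q\}$ linear measurements to recover all matrices of rank at most $r$, and this order is attained. The proofs rest on a two-sided estimate for Gaussian chaos indexed by a set of rank-$q$ matrices.

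## 1 Introduction

The nuclear norm is the standard way to express a low-rank prior, largely because it is convex. Its gradient has full rank at a generic matrix and is expensive to compute. Li et al. (2025) avoid this cost with the identity

$$\|S\|_p^p=\mathbb E\,\big\langle P_S[g],(SS^\top)^{p/2}g\big\rangle ,\tag{1}$$

where $g$ is a standard Gaussian vector and $P_S$ projects onto the column space of $S$. They replace the projection and the square root by polynomial iterations. With the normalizing scalars held fixed, each sample then has a gradient whose rank is bounded in terms of $p$ and the iteration counts, whatever the dimension.

However, convexity is lost. For $p=1$, $g=e_1$ and $S=(e_1+xe_2)e_1^\top$, the sample in (1) equals $(1+x^2)^{-1/2}$. Convex samples would be preferable, since every sampled matrix completion problem would then be a convex program.

Convex functions with low-rank gradients are plentiful. They include the nuclear norm of a thin sketch $SG$, the spectral norm of any product $ASB$, Ky Fan norms of small order, and suprema of all of these. It is natural to ask whether some mixture of them can replace (1), at least up to a constant factor.

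In this paper we describe the invariant functions that such mixtures can produce. Let $q$ bound the gradient rank of every sample. Our contributions are as follows, with all bounds up to universal constants.

1. We prove a structure theorem. An orthogonally invariant mean of convex samples acts as a ridge penalty on all singular values after the $q$-th (Theorem 1).
2. We give an estimator of optimal distortion for every orthogonally invariant norm (Theorem 3), and compute that distortion for all Schatten norms (Corollary 1). For the nuclear norm it is $\sqrt{n/q}$. Without convexity, $q=1$ already gives an unbiased estimator.
3. We show that the best finite invariant mean needs $n^2\min\{1,r/q\}$ linear measurements to recover all matrices of rank at most $r$ (Theorem 4). The nuclear norm itself needs order $nr$.
4. As the main tool, we prove matching upper and lower bounds for Gaussian chaos indexed by a bounded set of rank-$q$ matrices (Theorem 2).

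## 2 Related Work

### 2.1 Stochastic Approximation of Spectral Regularizers

Identity (1) is a form of the trace estimator of Hutchinson (1989). Han et al. (2018) combine that estimator with randomly truncated Chebyshev series to obtain unbiased gradients. Avron et al. (2012) obtain low-rank stochastic subgradients by multiplying a subgradient of the objective by a random probing matrix. Neither method asks the sampled objects to be convex functions. For the largest eigenvalue, d'Aspremont and El Karoui (2014) use a convex stochastic smoothing with rank-one gradients.

Another line of work limits the information available about $S$. Bhattacharjee et al. (2024) estimate the nuclear norm to constant relative error with $\tilde O(\sqrt n)$ matrix-vector products. Dereziński et al. (2026) prove lower bounds for spectral sums in that model, and Yang (2026) treats linear sketches. Our samples may read all of $S$ and take unlimited time, so such lower bounds do not apply to them.

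A classical relative of our question concerns samples of the form $|\langle A,S\rangle|$. The Schatten classes with $p\ne2$ do not embed uniformly into $L_1$ (Gordon and Lewis 1974; Pisier 1978). Our samples are arbitrary suprema of low-rank linear forms, and already for $q=1$ they include the spectral norm, which contains $\ell_\infty^n$.

### 2.2 Suprema of Gaussian Chaos

Chaining gives upper bounds for second-order Gaussian chaos that in general cannot be reversed (Talagrand 2021, Section 15.1). Krahmer et al. (2014) treat chaos processes of the form $\|Ag\|^2$. The product-process bounds of Mendelson (2016) cover sets $\{uv^\top:u\in U,\ v\in V\}$. We need index sets of arbitrary rank and without product structure, and we need bounds in both directions.

The closest work is that of Bednorz et al. (2026), who prove Sudakov minoration for chaos in the operator norm. Their Lemma 5.1 reconstructs a difference of low-rank matrices from three random sketches and discards the indices on which the sketches are ill conditioned. The reconstruction goes back to the two-sided sketch of Clarkson and Woodruff (2009). Our Lemma 1 uses the same device, for Gaussian widths instead of packing numbers. The splitting in Lemma 4 follows the pattern of the decomposition theorems in Talagrand (2021). The Poisson construction in the proof of Theorem 1 is modeled on the representation of max-stable processes (de Haan 1984).

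To our knowledge, the comparison in Theorem 2 and the resulting classification have not appeared before.

## 3 Methodology

### 3.1 Notations and Problem Statement

**Notations.** Matrices are real, and $n\times n$ unless another shape is indicated. Throughout, $1\le q\le n$. We write $\|S\|$, $\|S\|_F$, $\|S\|_*$ and $\|S\|_p$ for the spectral, Frobenius, nuclear and Schatten-$p$ norms. The rank-$k$ truncation of an SVD of $S$ is $S_{[k]}$. The diagonal matrix with $k$ ones followed by zeros is $I_k$, and $I=I_n$.

A function is *invariant* if it is unchanged by $S\mapsto USV$ for orthogonal $U,V$. A *Gaussian matrix* has independent $N(0,1)$ entries, and distinct Gaussian matrices are independent. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, and $c,C>0$ are universal.

**Problem statement.** A function $f:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$ has **slope rank $q$** if it is a supremum of affine functions $S\mapsto\langle A,S\rangle-b$ with $\operatorname{rank}A\le q$. This covers the following cases.

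- A finite convex function whose gradient has rank at most $q$ wherever it exists. Such a function is the supremum of its tangents.
- A finite convex function computed from $q$ adaptive products with $S$ or $S^\top$. Perturbations that preserve these products leave the value unchanged, so the gradient has rank at most $q$.
- A function that is convex and differentiable, with gradients of rank at most $q-1$, only on a neighborhood of a ball $\|S\|\le t$. We set it to $+\infty$ outside the ball, which amounts to adding $\sup_{\operatorname{rank}A\le1}(\langle A,S\rangle-t\|A\|_*)$.

A **convex rank-$q$ estimator** is a jointly measurable random function $f$ of slope rank $q$, with $\mathbb E|f(S)|<\infty$ for $S$ near $0$. Its **mean** is $F=\mathbb Ef$.

Let $\nu$ be an invariant norm. We say that $F$ has **distortion** at most $\mathcal D$ for $\nu$ if, for some $\tau,s>0$,

$$\{\nu\le s\}\subset\{F\le F(0)+\tau\}\subset\{\nu\le \mathcal Ds\}.$$

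This holds, for example, if $\nu^p\le F\le\mathcal D^p\nu^p$ for some $p\ge1$. Our goal is to find $\mathcal D_q(\nu)$, the infimum of the distortion over all convex rank-$q$ estimators, invariant or not.

### 3.2 Structure of Convex Estimators

We first note that a low gradient rank is no obstacle by itself. The proposition below is elementary, and its second part is a classical integral formula. All proofs are in the Appendix.

**Proposition 1 (Nonconvex samples).** *Let $g$ be a standard Gaussian vector and $X=SS^\top$.*

1. *For a polynomial $\pi$, the function $g^\top\pi(X)g$ has mean $\sum_i\pi(\sigma_i(S)^2)$ and gradients of rank at most $\deg\pi$.*
2. *If $t$ is independent of $g$ with density $2/(\pi(1+t^2))$ on $(0,\infty)$, then $(1+t^2)\,g^\top X(X+t^2I)^{-1}g$ is smooth in $S$, has mean $\|S\|_*$, and has gradients of rank at most one.*

Convexity changes this completely. Recall that the gauge of a convex set $B$ is $\gamma(S)=\inf\{t>0:S/t\in B\}$.

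**Theorem 1 (Structure theorem).** *Suppose that the mean $F$ of a convex rank-$q$ estimator is invariant. Let $\tau>0$, and let $\gamma$ be the gauge of $\{F\le F(0)+\tau\}$. Then for all $q\le k\le n$ and all $S$,*

$$\gamma(S)\asymp\gamma(S_{[k]})+\frac{\gamma(I)}{\sqrt n}\,\|S-S_{[k]}\|_F ,\tag{2}$$

$$\frac{\gamma(I)}{\sqrt n}\lesssim\frac{\gamma(I_k)}{\sqrt k}.\tag{3}$$

If $F$ is a norm, then $\gamma=F/\tau$, and both relations hold for $F$ itself.

The proof reduces the theorem to a statement about one set of slopes. For a nonempty bounded set $K$ of $a\times b$ matrices and a matrix $T$ of any shape, define

$$w(K)=\mathbb E\sup_{A\in K}\langle A,G\rangle,\qquad \Phi_K(T)=\mathbb E\sup_{A\in K}\langle A,GTH^\top\rangle,\qquad \varphi_K(N)=\Phi_K(I_N),$$

where $G,H$ are Gaussian matrices of the appropriate shapes. Thus $w$ is the Gaussian width, and $\varphi_K(N)$ tests $K$ against a sum of $N$ independent Gaussian outer products.

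**Theorem 2 (Chaos on low-rank sets).** *Let $K$ be a bounded set of matrices of rank at most $q$, with $0\in K$. Then $\sqrt q\,w(K)\lesssim\varphi_K(q)$, and for every $T$,*

$$\Phi_K(T)\asymp\Phi_K(T_{[q]})+w(K)\,\|T-T_{[q]}\|_F .\tag{4}$$

*In particular, $\varphi_K(N)\asymp\varphi_K(q)+\sqrt N\,w(K)$ for all $N\ge q$.*

In words, all non-Gaussian behavior of the sum is already present in its first $q$ terms.

### 3.3 Algorithm and Optimality Analysis

Let $G$ be an $n\times q$ Gaussian matrix and let $\nu$ be an invariant norm. Define

$$\psi_q(S)=q^{-1/2}\,\mathbb E\|SG\|_*,\qquad \theta=\min_{S\ne0}\frac{\nu(S)}{\psi_q(S)},\qquad \nu_q(S)=\nu(S_{[q]})+\theta\,\psi_q(S).$$

> **Algorithm 1** (Convex rank-$q$ estimator for $\nu$)
> 1. With probability $1/2$, return the function $S\mapsto2\nu(S_{[q]})$.
> 2. Otherwise draw $G$ and return the function $S\mapsto2\theta q^{-1/2}\|SG\|_*$.

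**Theorem 3 (Optimal distortion).** *We have*

$$\psi_q(S)\asymp\|S_{[q]}\|_*+\sqrt q\,\|S-S_{[q]}\|_F .\tag{5}$$

*For every invariant norm $\nu$, Algorithm 1 is a convex rank-$q$ estimator with mean $\nu_q$. Its distortion is optimal up to a universal factor, and*

$$\mathcal D_q(\nu)\asymp\max_{S\ne0}\frac{\nu(S)}{\nu_q(S)}.$$

**Remarks:** 1) For the nuclear norm, (5) shows that the second branch alone is optimal, and it needs only one product with $q$ vectors. 2) Theorems 1 and 3 show that an invariant norm has bounded distortion exactly when it is equivalent to $\nu(S_{[q]})+a\|S-S_{[q]}\|_F$ for some $0\le a\lesssim\nu(I_q)/\sqrt q$. 3) The rank bound must hold for every sample. Returning $(n/q)\|S\|_*$ with probability $q/n$, and zero otherwise, gives an unbiased convex estimator whose *expected* gradient rank is at most $q$.

## 4 Applications

### 4.1 Schatten-$p$ norms

**Corollary 1.** *Uniformly in $1\le p\le\infty$ and $1\le q\le n$,*

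$$\mathcal D_q(\|\cdot\|_p)\asymp\begin{cases}(n/q)^{1/p-1/2},&1\le p\le2,\\[2pt] (n/q)^{1/p-2/p^2},&2\le p\le\infty.\end{cases}$$

For $p=2$, the sample in (1) is $\|S^\top g\|^2$, which is convex with rank-one gradients. For every other fixed finite $p$, no convex replacement with $q=o(n)$ is accurate to a constant factor. Among $p\ge2$ the worst case is $p=4$, with distortion $(n/q)^{1/8}$. This is so even though $\|S\|_4^4$ is a convex polynomial with the unbiased rank-two estimator $\|SS^\top g\|^2$.

### 4.2 Generalized LRR on bounded spectra

Li et al. (2025) consider the generalized LRR $\sum_ih(\sigma_i(S))$. For continuous $h$, Proposition 1 and the Weierstrass theorem give additive error $\varepsilon nt$ on the ball $\|S\|\le t$, with a gradient rank that does not depend on $n$. For penalties with a kink at zero, convex samples cannot do this.

**Corollary 2.** *Let $\sigma/2\le h(\sigma)\le\sigma$ for $0\le\sigma\le t$. Suppose that the mean $F$ of a convex rank-$q$ estimator satisfies*

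$$\Big|F(S)-\sum_ih(\sigma_i(S))\Big|\le\varepsilon nt\qquad\text{whenever }\|S\|\le t.$$

*Then $\varepsilon+q/n\ge c$.*

The nuclear norm satisfies the hypothesis on $h$ for every $t$. The Laplace, Geman and logarithmic penalties satisfy it for small $t$, once they are normalized to have slope one at zero.

### 4.3 Low-rank matrix recovery

Let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ be linear. We say that $(F,\mathcal A)$ *recovers rank $r$* if every $X$ of rank at most $r$ is the unique minimizer of $F$ on $\{S:\mathcal AS=\mathcal AX\}$. The nuclear norm does so with $m\asymp nr$ Gaussian measurements (Candès and Plan 2011).

**Theorem 4 (Measurements against gradient rank).** *Let $1\le r\le n$.*

1. *Let $F$ be a finite, invariant mean of a convex rank-$q$ estimator. If $(F,\mathcal A)$ recovers rank $r$ for some linear $\mathcal A$, then $m\gtrsim n^2\min\{1,r/q\}$.*
2. *If $r\le q$, $m\ge Cn^2r/q$ and $\mathcal A$ is Gaussian, then $(\psi_q,\mathcal A)$ recovers rank $r$ with probability at least $1-2e^{-cm}$.*

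For $r>q$ the lower bound is matched by observing all entries. The lower bound concerns the exact mean, so averaging more samples does not help.

## 5 Conclusion

We classified, up to constants, the invariant regularizers that are averages of convex functions with rank-$q$ gradients. They distinguish only the top $q$ singular values and the Frobenius norm of the remainder. Consequently, for fixed $p\neq2$ the stochastic identity of Li et al. (2025) has no convex version with gradient rank $o(n)$, even up to a constant factor. A Gaussian sketch and a truncated norm attain the best possible distortion, and the sketch alone attains the best number of measurements when $r\le q$. We did not optimize the constants, and the recovery lower bound assumes an invariant mean.

## Appendix

### Standard facts

**(F1) Invariant seminorms.** An invariant seminorm $\gamma$ is monotone in the singular values and satisfies $\gamma(XSY)\le\|X\|\,\|Y\|\,\gamma(S)$. Moreover,

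$$\gamma(I_k)\,\|S_{[k]}\|_*/k\ \le\ \gamma(S)\ \le\ \gamma(I_k)\big(\|S\|+\|S\|_*/k\big).$$

The left inequality follows by averaging over permutations of the top $k$ singular values. The right one follows by cutting the singular values into consecutive blocks of length $k$.

For every nonempty bounded $K$, the function $\Phi_K$ is an invariant seminorm that depends only on the nonzero singular values. Hence $\varphi_K$ is nondecreasing and subadditive.

**(F2) Sudakov–Fernique inequality** (Ledoux and Talagrand 1991). Let $a_0,\dots,a_j$ be bounded matrix-valued maps on a set $E$. If $\|a_0(x)-a_0(y)\|_F\le\sum_{i\ge1}\|a_i(x)-a_i(y)\|_F$ for all $x,y$, then $w(a_0(E))\le\sqrt j\sum_{i\ge1}w(a_i(E))$.

**(F3) Gaussian singular values** (Gordon 1985, with Gaussian concentration). If $\Theta$ is Gaussian with $k$ rows, then $\mathbb E\|\Theta T\|\le\|T\|_F+\sqrt k\|T\|$. There is a universal $C_0$ such that $\|T\|_F\ge C_0\sqrt k\|T\|$ implies $\sigma_k(\Theta T)\ge\|T\|_F/2$ with probability at least $0.9$.

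Also, $(\mathbb E\|G\|_F)^2\le\mathbb E\|G\|_*\,\mathbb E\|G\|$ by Cauchy–Schwarz. So an $a\times b$ Gaussian matrix with $b\le a$ has $\mathbb E\|G\|_*\gtrsim b\sqrt a$.

**(F4) Latała (2005).** If $X$ has independent centered entries, then

$$\mathbb E\|X\|\lesssim\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}.$$

**(F5) Araki and Yamagami (1981).** With $|L|=(L^\top L)^{1/2}$, we have $\big\||L|-|L'|\big\|_F\le\sqrt2\,\|L-L'\|_F$.

**(F6) Majorizing measure theorem** (Talagrand 2021). Let $K$ be finite with $0\in K$. There are maps $\pi_\ell:K\to K$, $\ell\ge0$, such that $\pi_0=0$, $\pi_\ell$ takes at most $2^{2^\ell}$ values, $\pi_\ell$ is the identity for large $\ell$, and

$$\sum_{\ell\ge1}2^{\ell/2}\|\pi_\ell A-\pi_{\ell-1}A\|_F\lesssim w(K)\qquad\text{for all }A\in K.$$

**(F7) Moment equivalence** (Ledoux and Talagrand 1991). For any seminorm $Z$ and a Gaussian matrix $X$, we have $(\mathbb EZ(X))^{1/2}\asymp\mathbb EZ(X)^{1/2}$. The same holds for $X=GSH^\top$. Indeed, by the Gaussian case and Minkowski's inequality,

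$$(\mathbb E_G\mathbb E_HZ)^{1/2}\lesssim\big(\mathbb E_G(\mathbb E_HZ^{1/2})^2\big)^{1/2}\le\mathbb E_H(\mathbb E_GZ)^{1/2}\lesssim\mathbb EZ^{1/2},$$

and the reverse bound is Jensen's inequality.

### Auxiliary lemmas

In Lemmas 1, 2 and 4, $K$ is a finite set of $a\times b$ matrices of rank at most $d$, with $0\in K$.

**Lemma 1.** *If $\|T\|_F\ge C_0\sqrt d\,\|T\|$, then $\|T\|_F\,w(K)\lesssim\Phi_K(T)$. Consequently,*

$$\sqrt N\,w(K)\lesssim\varphi_K(N)\qquad\text{for all }N\ge d.\tag{6}$$

*Proof.* We may take $T=\operatorname{diag}(t_1,t_2,\dots)$ with $t_1\ge t_2\ge\dots\ge0$ and $\|T\|_F=1$. Put $\Psi=GT$ and $\Omega=HT$, where $G$ has $a$ rows and $H$ has $b$ rows.

Let the columns of $U_A$ and $V_A$ be orthonormal bases of the column and row spaces of $A$. Call $A$ *regular* if $U_A^\top\Psi$ and $V_A^\top\Omega$ have full row rank and smallest singular value at least $1/2$. The zero matrix counts as regular. By (F3), each $A$ is regular with probability at least $0.8$.

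Let $K'$ be the set of regular elements, and let $G_0$ be a further Gaussian matrix. Given $G_0$, the maximum of $\langle A,G_0\rangle$ over $K$ is nonnegative, and its maximizer lies in $K'$ with probability at least $0.8$. Since $0\in K'$, this gives $\mathbb Ew(K')\ge0.8\,w(K)$.

Take $A,A'\in K'$. Put $D=A-A'$ and $\Pi=\Omega(V_A^\top\Omega)^\dagger V_A^\top$, with $\Pi=0$ if $A=0$. Then $A\Pi=A$, and $\|M\Pi\|_F\le2\|M\Omega\|_F$ for every $M$. The columns of $D-D\Pi=A'\Pi-A'$ lie in the column space of $A'$, so

$$\|D-D\Pi\|_F\le2\|\Psi^\top(D-D\Pi)\|_F\le2\|\Psi^\top D\|_F+4\|\Psi^\top D\Omega\|_F .$$

Therefore $\|D\|_F\le2\|D\Omega\|_F+2\|\Psi^\top D\|_F+4\|\Psi^\top D\Omega\|_F$. By (F2), with $\Theta$ a square Gaussian matrix,

$$w(K)\lesssim\mathbb E\big[w(K\Omega)+w(\Psi^\top K)+w(\Psi^\top K\Omega)\big]=2\Phi_K(T)+\mathbb E\,\Phi_K(T\Theta T).$$

Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ keeps the entries with $i\le j$. By (F1),

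$$\Phi_K(T\Theta T)\le\big(\|\Theta_1T\|+\|T\Theta_2\|\big)\Phi_K(T).$$

In $\Theta_1T$, the variances in each row sum to at most $1$, and those in column $j$ sum to $jt_j^2\le1$. The fourth moments sum to $3\sum_jjt_j^4\le3$. So $\mathbb E\|\Theta_1T\|\lesssim1$ by (F4). The transposed argument gives $\mathbb E\|T\Theta_2\|\lesssim1$, which proves the first claim.

For (6), apply the first claim to the identity matrix of size $\lceil C_0^2\rceil N$ and use subadditivity of $\varphi_K$. ∎

**Lemma 2.** *For every $T$ and every $N\ge d$,*

$$\Phi_K(T)\lesssim\big(\|T\|+\|T\|_F/\sqrt N\big)\,\varphi_K(N).$$

*Proof.* Take $T$ square and diagonal. For fixed $H$, apply (6) to the set $KHT$, whose elements have rank at most $d$. With $\Theta$ Gaussian with $N$ rows,

$$\sqrt N\,\Phi_K(T)=\sqrt N\,\mathbb E\,w(KHT)\lesssim\mathbb E\,\varphi_{KHT}(N)=\mathbb E\,\Phi_K(\Theta T).$$

The matrix $\Theta T$ has rank at most $N$, so $\Phi_K(\Theta T)\le\|\Theta T\|\,\varphi_K(N)$. Now apply (F3). ∎

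**Lemma 3.** *Let $\mathcal L$ be a bounded set of $a\times k$ matrices, and let $G$ be an $a\times N$ Gaussian matrix. Then*

$$\mathbb E\sup_{L\in\mathcal L}\|G^\top L\|_*\lesssim w(\mathcal L)+(\sqrt N+\sqrt k)\sup_{L\in\mathcal L}\|L\|_* .$$

*Proof.* The left side is the Gaussian width of the matrices $LQ^\top$, where $L\in\mathcal L$ and $Q$ ranges over $N\times k$ matrices with $\|Q\|\le1$. Write $L=W|L|$ with $\|W\|\le1$. Then

$$LQ^\top-L'Q'^\top=W\big(|L|Q^\top-|L'|Q'^\top\big)+\big(W(|L'|-|L|)+L-L'\big)Q'^\top .$$

By (F5),

$$\|LQ^\top-L'Q'^\top\|_F\le\big\||L|Q^\top-|L'|Q'^\top\big\|_F+(1+\sqrt2)\|L-L'\|_F .$$

For a $k\times N$ Gaussian matrix $\Theta$, we have $\langle|L|Q^\top,\Theta\rangle\le\|L\|_*\|\Theta\|$ and $\mathbb E\|\Theta\|\le\sqrt N+\sqrt k$. The claim follows from (F2). ∎

**Lemma 4.** *For every $N\ge d$, we have $\varphi_K(N)\lesssim\varphi_K(d)+\sqrt N\,w(K)$.*

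*Proof.* Write $w=w(K)$. We split each $A\in K$ into a part that chaining can handle and a low-rank part that Lemma 3 can handle.

*Step 1: the splitting.* Take the maps of (F6) and put $\Delta_\ell=\pi_\ell A-\pi_{\ell-1}A$. As $A$ varies, $\Delta_\ell$ takes at most $2^{2^{\ell+1}}$ values, each of rank at most $2d$. Let $\ell_0\ge0$ be the largest integer with $2^{\ell_0}\le Nd$. Define

$$\Delta_\ell^\sharp=\begin{cases}(\Delta_\ell)_{[\lfloor2^\ell/N\rfloor]},&\ell\le\ell_0,\\ \Delta_\ell,&\ell>\ell_0,\end{cases}\qquad \Delta_\ell^\flat=\Delta_\ell-\Delta_\ell^\sharp,$$

using one fixed SVD for each value of $\Delta_\ell$. Both parts have Frobenius norm at most $\|\Delta_\ell\|_F$. In addition,

$$\|\Delta_\ell^\flat\|\le\sqrt{N/2^\ell}\,\|\Delta_\ell\|_F,\qquad \|\Delta_\ell^\sharp\|_*\le\sqrt{2^{\ell+1}/N}\,\|\Delta_\ell\|_F .\tag{7}$$

The first bound is $\sigma_{j+1}(\Delta_\ell)\le\|\Delta_\ell\|_F/\sqrt{j+1}$ with $j=\lfloor2^\ell/N\rfloor$. The second holds because $\operatorname{rank}\Delta_\ell^\sharp\le2^{\ell+1}/N$ in both cases.

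Put $A^\flat=\sum_\ell\Delta_\ell^\flat$ and $A^\sharp=\sum_\ell\Delta_\ell^\sharp$, so that $A=A^\flat+A^\sharp$. Let $K^\flat$ and $K^\sharp$ be the sets of these matrices. The terms with $\ell>\ell_0$ sum to $A-\pi_{\ell_0}A$, so

$$\operatorname{rank}A^\sharp\le2^{\ell_0+1}/N+2d\le4d=:k .$$

Note that $k\le4N$.

*Step 2: two chaining bounds.* Let $G,H$ have $N$ columns. For fixed $B$, the variable $\langle B,GH^\top\rangle$ is distributed as $\sum_i\sigma_i(B)\sum_{j\le N}g_{ij}h_{ij}$. By Bernstein's inequality, its absolute value exceeds $C(\sqrt{xN}\|B\|_F+x\|B\|)$ with probability at most $2e^{-x}$.

Take $B=\Delta_\ell^\flat$ and $x=u2^\ell$ with $u\ge2$. By (7), the threshold is $\lesssim u\sqrt N\,2^{\ell/2}\|\Delta_\ell\|_F$. The total failure probability over all levels and all values is at most $2\sum_{\ell\geq1}(4e^{-u})^{2^\ell}\lesssim e^{-u}$. Summing over $\ell$ with (F6) and integrating in $u$ gives

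$$\varphi_{K^\flat}(N)\lesssim\sqrt N\,w .\tag{8}$$

Next let $H$ have $M\le4N$ columns. The function $H\mapsto\|BH\|_*$ is $\|B\|_F$-Lipschitz and has mean at most $\sqrt M\|B\|_*$. By Gaussian concentration, it exceeds $\sqrt M\|B\|_*+\sqrt{2x}\|B\|_F$ with probability at most $e^{-x}$. For $B=\Delta_\ell^\sharp$ and $x=u2^\ell$, this threshold is $\lesssim u\,2^{\ell/2}\|\Delta_\ell\|_F$ by (7). The same union bound, applied also to the transposes, gives

$$\mathbb E\sup_{B\in K^\sharp}\|BH\|_*\lesssim w,\qquad\mathbb E\sup_{B\in K^\sharp}\|B^\top G\|_*\lesssim w\tag{9}$$

for Gaussian matrices $G,H$ with at most $4N$ columns.

*Step 3: from $N$ outer products to $k$.* Let $G,H$ have $N$ columns, and condition on $H$. Put

$$\mathcal L_H=\{BHQ:\ B\in K^\sharp,\ Q\in\mathbb R^{N\times k},\ \|Q\|\le1\}.$$

Since $BH$ has rank at most $k$, some such $Q$ satisfies $BH=BHQQ^\top$. With $L=BHQ$, we get $\langle B,GH^\top\rangle=\langle LQ^\top,G\rangle\le\|G^\top L\|_*$. Lemma 3 and (9) now give

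$$\varphi_{K^\sharp}(N)\lesssim\mathbb E\,w(\mathcal L_H)+\sqrt N\,w=\mathbb E\sup_{B\in K^\sharp}\|H^\top B^\top G'\|_*+\sqrt N\,w,$$

where $G'$ is an $a\times k$ Gaussian matrix.

Condition on $G'$ and apply Lemma 3 to the set $\{B^\top G':B\in K^\sharp\}$. The expected width of this set is $\varphi_{K^\sharp}(k)$, and (9) bounds its expected nuclear radius. Hence

$$\varphi_{K^\sharp}(N)\lesssim\varphi_{K^\sharp}(k)+\sqrt N\,w .$$

Finally, $K^\sharp\subset K-K^\flat$, so

$$\varphi_{K^\sharp}(k)\le\varphi_K(k)+\varphi_{K^\flat}(k)\le4\varphi_K(d)+4\varphi_{K^\flat}(N).$$

Together with (8) and $\varphi_K(N)\le\varphi_{K^\flat}(N)+\varphi_{K^\sharp}(N)$, this proves the lemma. ∎

### Proofs of the main results

**Proof of Theorem 2.** We allow ranks up to $d=2q$, because the proof of Theorem 1 needs this. By monotone convergence we may assume that $K$ is finite. Write $w=w(K)$. By (6),

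$$\sqrt q\,w\lesssim\varphi_K(2q)\le2\varphi_K(q).$$

Put $R=T-T_{[q]}$ and $t=\sigma_q(T)$. We may assume $R\neq0$. Then $0<\|R\|\le t$ and

$$t\sqrt q\,w\lesssim t\,\varphi_K(q)\le\Phi_K(T_{[q]}).\tag{10}$$

For the upper bound, take $N=\max\{d,\lceil\|R\|_F^2/t^2\rceil\}$, so that $t\sqrt N\lesssim t\sqrt q+\|R\|_F$. Lemmas 2 and 4 and (10) give

$$\Phi_K(R)\lesssim t\,\varphi_K(N)\lesssim t\,\varphi_K(d)+t\sqrt N\,w\lesssim\Phi_K(T_{[q]})+w\|R\|_F .$$

The triangle inequality gives the upper bound in (4).

For the lower bound, $\Phi_K(T)$ dominates both $\Phi_K(T_{[q]})$ and $\Phi_K(R)$. If $\|R\|_F\ge C_0\sqrt d\,t$, then Lemma 1 gives $w\|R\|_F\lesssim\Phi_K(R)$. Otherwise (10) gives $w\|R\|_F\lesssim\Phi_K(T_{[q]})$. ∎

**Proof of Theorem 1.** A rank-$q$ estimator is also a rank-$k$ estimator, so it suffices to treat $k=q$. Replace $f$ by $\frac12(f(S)+f(-S))-f(0)$. The new function is even, nonnegative, zero at the origin, and of slope rank $2q$. Its mean is $F-F(0)$, so we may assume $F(0)=0$. Since $F$ is convex, invariant and finite near $0$, the gauge $\gamma$ is a finite invariant seminorm.

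*Step 1: one random seminorm.* Let $f_1,f_2,\dots$ be independent copies of $f$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of an independent unit-rate Poisson process. Let $Z$ be the gauge of the closed symmetric convex set $\bigcap_j\{f_j\le\tau\Gamma_j\}$.

Each $f_j$ is a supremum of functions $\langle A,\cdot\rangle-b$ with $\operatorname{rank}A\le2q$. Here $b\ge0$, because $f_j(0)=0$. Hence

$$Z(S)=\sup_{A\in K}\langle A,S\rangle,$$

where $K$ consists of $0$ and all the matrices $A/(b+\tau\Gamma_j)$. These have rank at most $2q$.

We have $Z(S)\le t$ exactly when no $j$ satisfies $\Gamma_j<f_j(S/t)/\tau$. The number of such $j$ is Poisson with mean $F(S/t)/\tau$. Therefore

$$\Pr(Z(S)\le t)=\exp(-F(S/t)/\tau).$$

Let $s=\gamma(S)$. For $t<s$ we have $F(S/t)>\tau$, so $\Pr(Z(S)>t)\ge1-1/e$. For $t>s$, convexity gives $F(S/t)\le\tau s/t$, so $\Pr(Z(S)>t)\le s/t$. Integrating these tails gives

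$$(1-1/e)\,\gamma(S)^{1/2}\le\mathbb E\,Z(S)^{1/2}\le2\,\gamma(S)^{1/2}.\tag{11}$$

In particular, $Z$ is almost surely finite on a basis, so $K$ is almost surely bounded.

*Step 2: Gaussian averages.* Let $G,H$ be $n\times n$ Gaussian matrices. We claim that

$$\mathbb E\gamma(G)\asymp\sqrt n\,\gamma(I),\qquad\mathbb E\gamma(GSH^\top)\asymp n\,\gamma(S).\tag{12}$$

The upper bounds follow from (F1) and $\mathbb E\|G\|\le2\sqrt n$. For the lower bounds, invariance gives $\gamma(G)=\gamma(|G|)$ and $\gamma(GSH^\top)=\gamma(|G|\,S\,|H|)$. By rotational symmetry, $\mathbb E|G|=\kappa I$ with $\kappa=\mathbb E\|G\|_*/n\gtrsim\sqrt n$. Jensen's inequality now gives (12).

*Step 3: transfer.* Write $\mathbb E_Z$ for the expectation over $Z$. By (F7) for $Z$, then Fubini's theorem and (11), then (F7) for $\gamma$ and (12),

$$\mathbb E_Z\,\Phi_K(S)^{1/2}\asymp\mathbb E\,Z(GSH^\top)^{1/2}\asymp\mathbb E\,\gamma(GSH^\top)^{1/2}\asymp\big(n\,\gamma(S)\big)^{1/2}.$$

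In the same way, $\mathbb E_Z\,w(K)^{1/2}\asymp(\sqrt n\,\gamma(I))^{1/2}$.

Theorem 2, in the version for rank $2q$, applies to almost every $K$. Take square roots in (4) and average over $Z$. This gives

$$\big(n\gamma(S)\big)^{1/2}\asymp\big(n\gamma(S_{[q]})\big)^{1/2}+\big(\sqrt n\,\gamma(I)\,\|S-S_{[q]}\|_F\big)^{1/2},$$

which is (2). Treating $\sqrt q\,w(K)\lesssim\Phi_K(I_q)$ in the same way gives (3). ∎

**Random rotation.** The next proofs use the following observation. If $f$ is a convex rank-$q$ estimator and $U,V$ are independent Haar orthogonal matrices, then $S\mapsto f(USV)$ is also one, and its mean is invariant. Integrability is preserved because, on a small symmetric polytope around $0$, convexity bounds $|f|$ by three times its largest absolute value at the vertices and the origin.

**Proof of Theorem 3.** Write $R=S-S_{[q]}$. The function $\|SG\|_*=\sup_{\|W\|\le1}\langle WG^\top,S\rangle$ has slope rank $q$. Also,

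$$\mathbb E\|S_{[q]}G\|_*\le\sqrt q\,\|S_{[q]}\|_*,\qquad\mathbb E\|RG\|_*\le\sqrt q\,\mathbb E\|RG\|_F\le q\|R\|_F .$$

This gives the upper bound in (5). By (F3), $\psi_q(I_q)\gtrsim q$ and $\psi_q(I)\gtrsim\sqrt{nq}$. The lower bound in (5) follows from (2) for $\psi_q$ and from (F1).

Let $\nu^*$ be the dual norm of $\nu$. By von Neumann's trace inequality,

$$\nu(S_{[q]})=\sup\{\langle A,S\rangle:\operatorname{rank}A\le q,\ \nu^*(A)\le1\}.$$

So Algorithm 1 is a convex rank-$q$ estimator with mean $\nu_q$. Since $\nu_q\le2\nu$, its distortion is at most $2\max\nu/\nu_q$. Moreover, $\theta\|S_{[q]}\|_*\lesssim\theta\psi_q(S_{[q]})\le\nu(S_{[q]})$, so (5) gives

$$\nu_q(S)\asymp\nu(S_{[q]})+\theta\sqrt q\,\|R\|_F .\tag{13}$$

Conversely, suppose that some estimator has distortion at most $\mathcal D$. Rotate it at random. The two inclusions that define distortion are preserved, because the balls of $\nu$ are invariant. A multiple $\gamma$ of the resulting gauge then satisfies $\nu/\mathcal D\le\gamma\le\nu$, as well as (2) and (3).

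Put $a=\gamma(I)/\sqrt n$. By (5), (3), (F1) and (2),

$$\frac a{\sqrt q}\,\psi_q(S)\lesssim\frac{\gamma(I_q)}q\,\|S_{[q]}\|_*+a\|R\|_F\lesssim\gamma(S)\le\nu(S)$$

for every $S$. Hence $a\lesssim\theta\sqrt q$. By (2) and (13),

$$\nu(S)/\mathcal D\le\gamma(S)\lesssim\nu(S_{[q]})+\theta\sqrt q\,\|R\|_F\lesssim\nu_q(S).$$

Thus $\mathcal D\gtrsim\max\nu/\nu_q$. ∎

**Proof of Proposition 1.** For part 1, the mean is $\operatorname{tr}\pi(X)$. The gradient of $g^\top X^jg$ is $2\sum_{i=0}^{j-1}X^igg^\top X^{j-1-i}S$. So the columns of the full gradient lie in the span of $g,Xg,\dots,X^{\deg\pi-1}g$.

For part 2, the mean follows from $\frac2\pi\int_0^\infty\frac{\sigma^2}{\sigma^2+t^2}\,dt=\sigma$. Since $X(X+t^2I)^{-1}=I-t^2(X+t^2I)^{-1}$, the gradient is $2t^2(1+t^2)\,yy^\top S$ with $y=(X+t^2I)^{-1}g$. ∎

### Proofs of the applications

**Proof of Corollary 1.** Let $\nu=\|\cdot\|_p$ and $R=S-S_{[q]}$.

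*Case $p\le2$.* We have $\|S_{[q]}\|_*\le q^{1-1/p}\|S\|_p$. Also $\|R\|_F^2\le\sigma_q^{2-p}\|S\|_p^p\le q^{1-2/p}\|S\|_p^2$. By (5), $\psi_q\lesssim q^{1-1/p}\nu$, and this order is attained at $I_q$. So $\theta\asymp q^{1/p-1}$, and (13) becomes

$$\nu_q(S)\asymp\|S_{[q]}\|_p+q^{1/p-1/2}\|R\|_F .$$

Since $\|R\|_p\le n^{1/p-1/2}\|R\|_F$, we get $\nu/\nu_q\lesssim(n/q)^{1/p-1/2}$. The matrix $S=I$ attains this order.

*Case $p\ge2$.* We have $\psi_q(S)\le\sqrt q\,\|S\|_F\le\sqrt q\,n^{1/2-1/p}\|S\|_p$, and this order is attained at $I$. So (13) becomes

$$\nu_q(S)\asymp\|S_{[q]}\|_p+n^{1/p-1/2}\|R\|_F .$$

In particular, $\sigma_q\lesssim q^{-1/p}\nu_q(S)$ and $\|R\|_F\lesssim n^{1/2-1/p}\nu_q(S)$. Hence

$$\|R\|_p\le\sigma_q^{1-2/p}\|R\|_F^{2/p}\lesssim(n/q)^{1/p-2/p^2}\,\nu_q(S),$$

which gives the upper bound. For the lower bound, take $S=I_k$ with $k=\lceil n(q/n)^{2/p}\rceil\in[q,n]$. Then $\nu_q(I_k)\lesssim q^{1/p}$, while $\nu(I_k)=k^{1/p}\ge q^{1/p}(n/q)^{1/p-2/p^2}$. ∎

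**Proof of Corollary 2.** After a random rotation, $F$ is invariant and satisfies the same error bound. Put $k=\max\{q,\lceil\varepsilon n\rceil\}\le q+\varepsilon n$. If $20k\ge n$, we are done.

Otherwise let $\gamma$ be the gauge at level $\tau=3kt$, and put $u=20kt/n<t$. Then

$$F(tI_k)-F(0)\le kt+2kt=\tau,\qquad F(uI)-F(0)\ge un/2-2kt>\tau .$$

So $\gamma(tI_k)\le1$ and $\gamma(tI)\ge n/(20k)$. By (3), $n/k\lesssim\sqrt{n/k}$, that is, $k\gtrsim n$. ∎

**Proof of Theorem 4, part 1.** Put $s=\lceil r/2\rceil$, $s'=\lfloor r/2\rfloor$, $k=\max\{q,s\}$ and $\delta=m/n^2$. Since $s/k\ge\frac12\min\{1,r/q\}$, it suffices to derive a contradiction from $\delta\le cs/k$ for a small constant $c\le1/4$.

First, $F(S)>F(0)$ for all $S\ne0$. Indeed, $F\ge F(0)$ because $F$ is even and convex. If equality held at some $S\neq0$, then $F$ would be constant on the convex hull of the orbit of $S$, which is a neighborhood of $0$. Since $\ker\mathcal A\ne\{0\}$, the zero matrix would not be recovered.

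Let $P$ be the orthogonal projection onto $(\ker\mathcal A)^\perp$. For $Y=UI_sV$ with Haar $U,V$, we have $\mathbb E\|PY\|_F^2\le\delta s$. Fix such a $Y$ for which $Z=PY$ satisfies $\|Z\|_F^2\le\delta s$. Define

$$X=Y-Z_{[s']},\qquad W=Z-Z_{[s']}.$$

Then $\operatorname{rank}X\le r$, and $X-W=Y-Z\in\ker\mathcal A$. Since $s'+1\ge s$,

$$\|W\|\le\sqrt\delta,\qquad\|W\|_F\le\sqrt{\delta s},\qquad\|X_{[s]}\|_*\ge s-\sqrt s\,\|Z\|_F\ge s/2 .$$

In particular $X\ne0$. Let $\gamma$ be the gauge at level $\tau=F(X)-F(0)>0$. Convexity gives $\gamma(X)=1$. By (F1), $\gamma(I_s)\le2$ and $\gamma(I_k)\le2k/s$. By (2), (3) and (F1),

$$\gamma(W)\lesssim\gamma(W_{[k]})+\frac{\gamma(I_k)}{\sqrt k}\|W\|_F\lesssim\|W\|+\frac{\sqrt k}s\|W\|_F\lesssim\sqrt{\delta k/s}.$$

For small $c$ this gives $\gamma(W)<1$. Hence $W\ne X$, $\mathcal AW=\mathcal AX$ and $F(W)\le F(X)$, so $X$ is not recovered. ∎

**Proof of Theorem 4, part 2.** We follow the null-space argument of Oymak et al. (2011). The inequality of Mirsky (1960) states that $\sum_i|\sigma_i(Y)-\sigma_i(M)|\le\|Y+M\|_*$. If $\operatorname{rank}Y\le r$, it gives

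$$\|Y+M\|_*\ge\|Y\|_*+\|M\|_*-2\sqrt r\,\|M\|_F .$$

Apply this with $Y=XG$ and $M=DG$, where $\operatorname{rank}X\le r$ and $G$ is $n\times q$ Gaussian. Taking expectations,

$$\psi_q(X+D)-\psi_q(X)\ge\psi_q(D)-2\sqrt r\,\|D\|_F .$$

So rank $r$ is recovered whenever $\ker\mathcal A$ misses the set

$$E=\{D:\|D\|_F=1,\ \psi_q(D)\le2\sqrt r\}.$$

If $E$ is empty, we are done. Otherwise, by (5), each $D\in E$ satisfies $\|D_{[q]}\|_*\lesssim\sqrt r$ and $\|D-D_{[q]}\|_F\lesssim\sqrt{r/q}$. For an $n\times n$ Gaussian matrix $G_0$, this gives

$$w(E)\lesssim\sqrt r\,\mathbb E\|G_0\|+\sqrt{r/q}\;\mathbb E\|G_0\|_F\lesssim n\sqrt{r/q}.$$

The escape theorem of Gordon (1988) states that the kernel of a Gaussian map with $m\ge Cw(E)^2$ rows misses a subset $E$ of the unit sphere with probability at least $1-2e^{-cm}$. This completes the proof. ∎
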